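# Instance-optimal tubal rank revealing for real tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor singular value thresholding (t-SVT) needs the Fourier-domain singular values that exceed a threshold, together with their singular subspaces. We determine, up to logarithmic factors, how many t-products this takes for every prescribed set of singular values. The answer is the least degree of a polynomial that equals one at the squared threshold, vanishes at the squared singular values above it, and is small at those below it. One adaptive randomized algorithm attains this number without knowing the rank or the singular values. No reliable algorithm does better, even if it is designed for those singular values. The lower bound holds in every dimension and covers real matrices with simple singular values. Its proof combines a differential identity for zonal polynomials with a maximum principle over interpolation nodes.

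## 1 Introduction

The t-SVD of Kilmer and Martin [16] reduces the approximation of a third-order tensor to that of its frontal slices in the Fourier domain. In tensor robust principal component analysis [18], each iteration supplies a threshold $\tau$ and asks for the part of the t-SVD above it. The numerical tubal rank is thus an output of the computation.

The randomized t-SVD [24], like the randomized SVD [14], touches the data only through products with thin tensors, but it requires a target rank. Liu and Gu [17] removed this requirement. Their algorithm enlarges a basis block by block until a computed singular value falls below $\tau$, and their error bounds depend on Fourier-domain gaps. This raises a basic question. How many products do the singular values of a given tensor make necessary, and can one algorithm attain that number on all tensors?

The known answers concern worst cases. Block Krylov iteration gives a $(1+\varepsilon)$-optimal rank-$k$ approximation in the spectral norm from $\tilde O(k/\sqrt\varepsilon)$ products [6, 20]. After the lower bounds in [2, 4, 22], Zhang et al. [23] proved that this order is optimal on a random matrix chosen to be hard. The reduction of Chewi et al. [7], developed in [5, 12], allows one to prescribe a set containing the spectrum. However, the proof chooses the multiplicities, and in [12] a bound of order $T$ requires dimension at least of order $T^6$. These results do not determine the cost of a given list of singular values.

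We express that cost through the *revealing degree* $D(\mathcal A)$ of Definition 2.3. Let $\kappa$ be the largest condition number of $AA^H-\tau^2I$ over the Fourier slices $A$ of $\mathcal A\in\mathbb R^{n_1\times n_2\times n_3}$. There are three contributions.

- Suppose the numerical tubal rank is at most $n_1/2$. Every algorithm that is correct with probability $7/8$ on each input needs
$$\Omega\big(D(\mathcal A)/\log^2(2n_1\kappa)\big)$$
products on tensors with the singular values of $\mathcal A$ (Theorem 4.2). This is the main result, and to our knowledge it is new already for real matrices, where $n_3=1$.
- One algorithm, given only $\tau$ and a failure probability $\delta$, uses
$$O\big(D(\mathcal A)\log^2(n_1n_3\kappa/\delta)\big)$$
products (Theorem 3.1). Repeated or clustered singular values need no separation assumption.
- The same degree governs the cost of an accurate t-SVT (Corollary 5.1).

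We count products in exact arithmetic and make no claim of numerical stability.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\sigma_j(A)$ is the $j$-th largest singular value, and $C$ denotes absolute constants. Gaussian vectors have independent standard complex entries. We put $n=\min\{n_1,n_2\}$ and $t=\tau^2>0$, and assume $0<\delta\le1/8$.

## 2 Preliminaries

### 2.1 Basic definitions

Let $\widehat{\mathcal A}^{(i)}$ be the frontal slices of the DFT of $\mathcal A$ along its third dimension. The first slice is real, and so is slice $n_3/2+1$ when $n_3$ is even. The others form conjugate pairs.

A *query* returns $\mathcal A*\mathcal X$ or $\mathcal A^T*\mathcal Y$ for one real lateral slice $\mathcal X$ or $\mathcal Y$. Equivalently, it multiplies every Fourier slice, or every adjoint, by a vector of our choice, subject to conjugate symmetry. An algorithm is any Borel measurable, randomized, adaptive rule for making queries and producing an output.

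A tensor is *admissible* if $\tau$ is not a singular value of any Fourier slice. For one slice $A$, let $\lambda_1\ge\dots\ge\lambda_n$ be the squared singular values, and put
$$k=\#\{j:\lambda_j>t\},\quad B=AA^H-tI,\quad \gamma=\|B^{-1}\|^{-1},\quad \Gamma=\|B\|,\quad \kappa=\Gamma/\gamma .$$
Let $U_k$ hold the $k$ leading left singular vectors. The numerical tubal rank $\nu$ is the largest $k$ over the slices. For a tensor, $\kappa$ also means the maximum over the slices.

**Definition 2.1.** A matrix $Q$ with orthonormal columns *reveals* $A$ if $B$ is positive definite on ${\rm Ran}(Q)$ and negative semidefinite on ${\rm Ran}(Q)^\perp$.

Such a $Q$ has exactly $k$ columns, and
$$\sigma_k(Q^HA)>\tau\ge\|A-QQ^HA\|.$$
Conditions on $\sigma_k$ are void when $k=0$.

**Definition 2.2.** An algorithm is *$\delta$-reliable* if, on each admissible tensor, it returns revealing bases for all slices with probability at least $1-\delta$. The bases of real slices must be real. Its *cost at $\mathcal A$* is the supremum of its expected number of queries over all tensors whose slices have the same singular values as those of $\mathcal A$.

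The supremum prevents an algorithm from guessing the singular vectors, much as in order-oblivious instance optimality [1]. The algorithm may be tuned to the singular values in any way.

**Definition 2.3.** Put $w(\lambda)=\prod_{i\le k}(\lambda_i-\lambda)/(\lambda_i-t)$. Let $d$ be the least degree of a polynomial $r$ such that
$$r(t)=1,\qquad w(\lambda_j)|r(\lambda_j)|\le 1/8\quad(k<j\le n).\tag{2.1}$$
The *revealing degree* is $D(A)=k+d\ge1$, and $D(\mathcal A)=\max_iD(\widehat{\mathcal A}^{(i)})$.

The next fact is a form of the $\tan2\theta$ theorem [11].

**Lemma 2.1.** *If $Q$ reveals $A$, all principal angles between ${\rm Ran}(Q)$ and ${\rm Ran}(U_k)$ are less than $\pi/4$.*

*Proof.* Let $J=2QQ^H-I$. The form $u^H(JB+BJ)u$ is nonnegative, and it is positive if $Q^Hu\ne0$. Take $u=U_kv$, where $U_k^HJU_kv=\vartheta v$ and $v\neq0$. The form then equals $2\vartheta\,u^HBu$, so $\vartheta\ge0$. This forces $Q^Hu\neq0$, and hence $\vartheta>0$. ∎

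### 2.2 Review of zonal polynomials

Let $\mathbb F=\mathbb R$ and $\beta=1$, or $\mathbb F=\mathbb C$ and $\beta=2$. "Unitary" means orthogonal in the first case. For a partition $\alpha$, let $P_\alpha$ be the Jack polynomial with parameter $2/\beta$, evaluated on a matrix through its eigenvalues. We use three classical facts; see [15] and [19, VI.10 and VII].

1. The $P_\alpha$ with at most $T$ parts form a basis of the symmetric polynomials in $T$ variables. Adjoining zero variables does not change their values.
2. For positive constants $b_\alpha$,
$$\prod_{i\le T}\prod_{j\le n}(1-z_i\mu_j)^{-\beta/2}=\sum_\alpha b_\alpha P_\alpha(z)P_\alpha(\mu).\tag{2.2}$$
3. If $X,Y$ are positive semidefinite of order $m$, $U$ is Haar unitary, and $\alpha$ has at most $m$ parts, then
$$\mathbb E\,P_\alpha(XUYU^H)=P_\alpha(X)P_\alpha(Y)/P_\alpha(I_m).\tag{2.3}$$

## 3 Adaptive randomized tubal rank-revealing algorithm

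The algorithm finds the positive eigenvalues of $B$ one dyadic interval at a time. As in [21], it applies a rational filter to a Gaussian block. As in [17], a small singular value tells it when the block is large enough.

Filtering the columns separately would cost too much. We therefore merge them by Horner's rule and solve all the shifted systems in one Krylov space. Partial fractions are used in a related way for Sylvester equations in [10].

**Algorithm 3.1.** *Input:* query access to $\mathcal A$, and $\tau,\delta$. Set $\eta=\delta/(5n_1^2n_3)$. Perform these steps in parallel on the real slices and on one slice of each conjugate pair.

1. Draw a Gaussian vector $g$. Enlarge the Krylov space of $(B,g)$ until it contains $y$ with $\|By-g\|\le\eta$. Set
$$\hat\gamma=\eta/\|y\|,\quad\hat\Gamma=\|Bg\|/\eta,\quad\hat\kappa=\hat\Gamma/\hat\gamma,\quad\Delta=\hat\kappa/\eta,\quad L=\lceil20\log\Delta\rceil .$$
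2. For each $a=2^i\hat\gamma$, $0\le i\le\lceil\log_2\hat\kappa\rceil$, put $z(\xi)=4(\xi/a-1)-2\mathrm i$ and $Z=z(B)$. For $b=1,2,4,\dots$:
   - (a) Draw a Gaussian block $G=[g_1,\dots,g_b]$. Compute $h_0=0$ and $h_l=Z^Lh_{l-1}+g_l$ for $1\le l\le b$.
   - (b) Enlarge the Krylov space of $(B,h_b)$ until, for every $\omega$ with $\omega^{bL}=1$, it contains $y_\omega$ with $\|(Z-\omega I)y_\omega-h_b\|\le4^{-L}$.
   - (c) Form $\tilde F$ with columns $\tilde f_l=(bL)^{-1}\sum_\omega\omega^{(l-1)L+1}y_\omega-h_{l-1}$.
   - (d) If $\min_{\|v\|=1}\|\tilde Fv\|\le4^{-L}(2\|G\|_F+\sqrt b)$, store $\tilde F$ and go to the next $a$.
3. Let $\mathcal V$ be the span of the stored columns, or of their real and imaginary parts for a real slice. Return as $Q$ the orthonormal Ritz vectors of $B$ on $\mathcal V$ with positive Ritz values.

If a step is undefined or the query count reaches $n_1$, read the tensor with $n_1$ more queries and use its t-SVD.

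### 3.1 Theoretical results

Fix a slice and a number $a>0$. Let $k_a$ count the eigenvalues of $B$ in $(0,2a)$. For real $\xi$,
$$|z(\xi)|\ge2,\qquad |z(\xi)|\le3\ \text{ on }[a/2,a],\qquad |z(\xi)|\ge4\ \text{ outside }(0,2a).\tag{3.1}$$

**Lemma 3.1.** *Let $|z(\xi_0)|=1$ and let $m\ge1$ be an integer. There is a polynomial $q$ of degree at most $(2m+7)(D+1)$ with $q(\xi_0)=1$ that vanishes at the positive eigenvalues of $B$ and satisfies*
$$|q(\xi)|\le8^{-m}|z(\xi)|^{-mk_a/7}$$
*at the negative ones.*

*Proof.* Write the polynomial in (2.1) as $r(t+\xi)=\prod_l(1+\zeta_l\xi)$. Replacing $\zeta_l$ by $\max\{{\rm Re}\,\zeta_l,0\}$ does not increase the modulus of any factor at $\xi<0$. Make this replacement, and multiply by $1+\xi/t$ to cover any extra zero eigenvalues of $AA^H$. Call the result $R(\xi)$.

Put $a_i=\lambda_i-t$ and $W(\xi)=\prod_{i\le k}(1-\xi/a_i)$. Then $|WR|\le1/8$ on the spectrum of $B$, and $|R|\ge1$ in the right half-plane. Let
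$$\tilde q(\xi)=W(\xi)W(-\xi)^{m+6}R(\xi)^{2m+7}.$$
At a negative eigenvalue $|W(-\xi)|\le W(\xi)$, so
$$|\tilde q(\xi)|\le8^{-m}W(\xi)^{-m}\le8^{-m}\big(1+|\xi|/(2a)\big)^{-mk_a}.$$

We have $3a/4\le{\rm Re}\,\xi_0\le5a/4$ and ${\rm Im}\,\xi_0\ge a/4$. Each $u=\xi_0/a_i$ therefore satisfies $|1-u||1+u|^6\ge1$. For ${\rm Re}\,u\le1/2$ this follows from $(1-s)(1+s)^2\ge1$ on $[0,1/2]$. Otherwise $|1-u|\ge1/10$ and $|1+u|\ge3/2$.

Also $|1+u|\ge11/8$ when $a_i<2a$, so $|\tilde q(\xi_0)|\ge(11/8)^{mk_a}$. Take $q=\tilde q/\tilde q(\xi_0)$, and use $|z(\xi)|\le8(1+|\xi|/(2a))$ and $(11/8)^7>8$. ∎

**Theorem 3.1.** *Algorithm 3.1 is $\delta$-reliable. Its cost at every admissible $\mathcal A$ is at most $CD(\mathcal A)\log^2(n_1n_3\kappa/\delta)$.*

*Proof.* *Spectral range.* Except with probability $(n_1+8)\eta^2$, we have $\|g\|\le1/\eta$, and $g$ has components of modulus at least $2\eta$ along fixed eigenvectors attaining $\gamma$ and $\Gamma$. Then
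$$\eta^2\gamma/2\le\hat\gamma\le\gamma,\qquad\Gamma\le\hat\Gamma\le\Gamma/\eta^2 .$$
So $\Delta\ge40n_1^2\kappa$ and $L=O(\log(n_1n_3\kappa/\delta))$. Powers of $WR$ are residual polynomials for Step 1, which therefore uses $O(DL)$ products.

*The filtered block.* Define $F$ by
$$f_l=Z^{(l-1)L}(Z^{bL}-I)^{-1}h_b-h_{l-1}.$$
Partial fractions and $\|(Z-\omega I)^{-1}\|\le1$ give $\|\tilde F-F\|\le\sqrt b\,4^{-L}$. The Horner recurrence gives $Z^LF-FS=G$, where $S$ is a cyclic permutation matrix. For an orthonormal eigenbasis $Bu_j=\xi_ju_j$, it follows that
$$u_j^HF=u_j^HG\,\big(z(\xi_j)^LI-S\big)^{-1}.\tag{3.2}$$
These rows are independent. The singular values of the inverse lie between $\frac12|z(\xi_j)|^{-L}$ and $2|z(\xi_j)|^{-L}$.

If $b>k_a$, some unit vector is annihilated by all rows with $\xi_j\in(0,2a)$. By (3.1), test (d) then succeeds. Hence $b\le\max\{1,2k_a\}$ throughout.

Delete row $j$ of (3.2), and let $v_j$ be a unit vector minimizing the norm of the product with the remaining rows. It is independent of $u_j^HG$. Except with probability $3n_1^2/\Delta^2$,
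$$\|G\|_F\le\Delta,\qquad |u_j^HFv_j|\ge|z(\xi_j)|^{-L}/(2\Delta)\quad\text{for all }j.\tag{3.3}$$
At most $4n_1\hat\kappa$ blocks are drawn per slice. All exceptional events together thus have probability at most $21n_1^3n_3\eta^2\le\delta/n_1$. Assume that none occurs.

*Correctness.* When (d) succeeds, $\min_{\|v\|=1}\|Fv\|\le4\Delta4^{-L}$. Consequently $\tilde Fv_j$ is within $5\Delta4^{-L}$ of $(u_j^HFv_j)u_j$. Each positive $\xi_j$ lies in $[a/2,a]$ for one of the scales, so
$${\rm dist}(u_j,\mathcal V)\le10\Delta^2(3/4)^L\le\Delta^{-3}.$$

Let $e_j$ be the component of $u_j$ orthogonal to $\mathcal V$. Let $Q_-$ hold the discarded Ritz vectors, with Ritz values $\Theta\preceq0$. The identity $(\xi_jI-\Theta)Q_-^Hu_j=Q_-^HBe_j$ yields
$$\|(I-QQ^H)U_k\|\le2\sqrt k\,\kappa\Delta^{-3}\le\Delta^{-2}.\tag{3.4}$$
A unit vector $y\perp{\rm Ran}(Q)$ now satisfies $y^HBy\le\Gamma\Delta^{-4}-\gamma(1-\Delta^{-4})<0$. So $Q$ reveals $A$.

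*Cost.* Apply Lemma 3.1 with $z(\xi_0)=\omega$ and $m=\lceil14bL/\max\{1,k_a\}\rceil$. Since $|u_j^Hh_b|\le\sqrt b\,|z(\xi_j)|^{(b-1)L}\|u_j^HG\|$, we get
$$\|q(B)h_b\|\le16^{-L}\sqrt b\,\|G\|_F\le4^{-L}.$$
The Krylov vector $(I-q(B))(Z-\omega I)^{-1}h_b$ has a residual of this norm, so (b) ends after $O(mD)$ products.

Summing over the doubling values of $b$, each scale uses $O(DL)$ products, including (a). There are $O(L)$ scales, and $\dim\mathcal V=O(DL)$. Four queries supply one product with $B$ in every slice. The exceptional events add $O(1)$ to the expectation, because the query count is always $O(n_1)$. ∎

## 4 Optimality for prescribed singular values

We first work with one matrix over $\mathbb F$, queried through $Av$ or $A^Hv$. For $\mu\in[0,\infty)^n$, let $\mathbb P_\mu$ be the law of $U\Sigma V^H$. Here $U,V$ are independent Haar unitary matrices and $\Sigma$ has diagonal entries $\sqrt{\mu_j}$.

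We will show that, when few queries are made, the acceptance probability under $\mathbb P_\lambda$ is a bounded linear combination of acceptance probabilities on spectra of the wrong rank.

### 4.1 From algorithms to polynomials

The first lemma is the classical case of the principle behind the determinantal witness method of Childs [8]. That method is related to the polynomial method of [3, 9]. We give a direct proof.

**Lemma 4.1.** *Let $\mathfrak m$ be a finite signed measure on matrices. Suppose that*
$$\hat{\mathfrak m}(Y)=\int e^{\mathrm i\,{\rm Re\,tr}(Y^HA)}\,d\mathfrak m(A)$$
*vanishes whenever ${\rm rank}(Y)\le T$. Then the expected output of any $T$-query algorithm with bounded real output has $\mathfrak m$-integral zero.*

*Proof.* Fix the random seed and use induction on $T$. For $T=0$ the claim is $\hat{\mathfrak m}(0)=0$.

Otherwise, disintegrate $\mathfrak m=\int\mathfrak m_y\,d\mathfrak m_0(y)$ along the answer $y$ to the first query, where $\mathfrak m_0$ is the image of $|\mathfrak m|$. A real linear functional of $y$ has the form ${\rm Re\,tr}(Y_1^HA)$ with ${\rm rank}(Y_1)\le1$. So, if ${\rm rank}(Y)\le T-1$, the measure $\hat{\mathfrak m}_y(Y)\,d\mathfrak m_0(y)$ has zero Fourier transform.

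Using a countable dense set of such $Y$ and continuity, almost every $\mathfrak m_y$ satisfies the hypothesis for $T-1$. Apply the induction hypothesis to the rest of the algorithm. ∎

Put $\mathsf h(y)=\prod_{i\le T}(1-z_iy)$. Let $\mathcal S_T$ be the space of polynomials
$$\Phi(\mu)=\mathcal L\Big[\prod_{j\le n}\mathsf h(\mu_j)^{-\beta/2}\Big],$$
where $\mathcal L$ takes a finite real linear combination of Taylor coefficients at $z=0$.

**Lemma 4.2.** *Let $T<n$. If a compactly supported finite signed measure $\mathfrak n$ on spectra annihilates $\mathcal S_T$, then $\mathfrak m=\int\mathbb P_\mu\,d\mathfrak n(\mu)$ satisfies the hypothesis of Lemma 4.1.*

*Proof.* Let $X$ be the leading $T\times T$ block of $A$, and let $\alpha$ have at most $T$ parts. Two applications of (2.3) give
$$\mathbb E_\mu P_\alpha(XX^H)=\frac{P_\alpha(I_T)^2}{P_\alpha(I_{n_1})P_\alpha(I_{n_2})}\,P_\alpha(\mu).$$
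By (2.2) this belongs to $\mathcal S_T$. Polynomial approximation shows that $\mathfrak m$ annihilates every continuous function of the singular values of $X$. By unitary invariance it annihilates every continuous function of $X$. Finally, unitary factors move any $Y$ of rank at most $T$ into this block. ∎

**Lemma 4.3.** *Fix $x\ge0$ and $\Phi\in\mathcal S_T$. There are real polynomials $p_\mu(y)$ of degree at most $T$, depending polynomially on $\mu$, with these properties.*

1. *$p_\mu(x)=\Phi(\mu)$.*
2. *If $y$ occurs at least twice in $\mu$, then $p_\mu(y)=\Phi(\mu')$, where $\mu'$ is obtained by replacing $2/\beta$ copies of $y$ by $x$.*
3. *For each $j$, with the prime denoting differentiation in $y$,*
$$\frac{\partial}{\partial\mu_j}\big[p_\mu(\mu_j)\big]=\Big(1-\frac\beta2\Big)p_\mu'(\mu_j).\tag{4.1}$$

*Proof.* Take
$$p_\mu(y)=\mathcal L\Big[\frac{\mathsf h(y)}{\mathsf h(x)}\prod_j\mathsf h(\mu_j)^{-\beta/2}\Big].$$
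The first two properties follow by cancellation. The third follows by differentiating $\mathsf h(\mu_j)^{1-\beta/2}$. ∎

For a real matrix with a simple value $\mu_j$, the number $p_\mu(\mu_j)$ corresponds formally to multiplicity $-1$. Bounds on $\Phi$ do not control it directly. We will use (4.1) to move $\mu_j$ until it meets a neighbour, where the second property applies.

### 4.2 A maximum principle

Let $I_1,\dots,I_N$, $N\ge2$, be disjoint compact intervals not containing $x$. Suppose the distances from $x$ to their points differ by a factor of at most $\kappa_0$. For $u\in\prod_jI_j$, let $\ell_j^u$ be the Lagrange polynomials with nodes $u_1,\dots,u_N$.

**Lemma 4.4.** *There is an absolute constant $C_0$ with the following property. Let $K\ge C_0\log(2N\kappa_0)$ be an integer. Let $p_u$ be real polynomials of degree less than $N/K$, depending polynomially on $u$, such that for some $\theta\in[0,1/2]$,*
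$$\frac{\partial}{\partial u_j}[p_u(u_j)]=\theta\,p_u'(u_j)\qquad\text{for all }j.$$
*Let $b_j$ be the maximum of $|p_u(u_j)|$ over all $u$ for which $u_j$ is an endpoint of $I_j$. Then, for every $u$,*
$$|p_u(x)|^K\le N\max_j\Big[(2b_j)^K\max_{u'}|\ell_j^{u'}(x)|\Big].$$

*Proof.* Let $M$ be the maximum of $|p_u(u_j)|^K|\ell_j^u(x)|$ over $u$ and $j$. Lagrange interpolation of $p_u^K$ gives $|p_u(x)|^K\le NM$. Assume $M>0$ and fix a maximizing pair $(u,j)$. It suffices to prove
$$M\le(2b_j)^K\max_{u'}|\ell_j^{u'}(x)|.\tag{4.2}$$

Translate so that $u_j=0$, and scale the family so that $p_u(0)=1$. Keep the other nodes fixed. Write $p_v$ for the polynomial when node $j$ is at $v\in I_j$, and put
$$P(v)=p_v(v),\qquad E(y)=\prod_{l\ne j}(1-y/u_l).$$
Then $M=|E(x)|$, and the $j$-th Lagrange polynomial is $E(y)/E(v)$. Maximality gives $|P(v)|^K\le E(v)$. Interpolating $p_v^K$ and using maximality at every node gives, for complex $y$,
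$$|p_v(y)|^K\le M\sum_l\frac{|\ell_l(y)|}{|\ell_l(x)|}\le|E(y)|\Big(1+\kappa_0\sum_{l\ne j}\frac{|y-v|}{|y-u_l|}\Big).\tag{4.3}$$

Set $\Lambda=\log(2N\kappa_0)$ and
$$g=\min_{l\ne j}|u_l|,\qquad c_1=-\sum_{l\ne j}u_l^{-1},\qquad c_2=\sum_{l\ne j}u_l^{-2}.$$
Define $\rho>0$ by $|c_1|\rho+c_2\rho^2=400\Lambda$.

*Case 1: $\rho\ge g/2$.* Here $P$ varies little over a whole gap. Let $|y|\le5g$ and $|v|\le g$. The inequality $|1-\zeta|\le\exp(-{\rm Re}\,\zeta+|\zeta|^2/2)$ gives
$$|E(y)|\le e^{20000\Lambda},\qquad \frac{|E(y)|}{|y-u_l|}\le g^{-1}e^{20000\Lambda+1/2}.$$
For $C_0$ large enough, (4.3) implies $|p_v(y)|\le2$. Cauchy's estimate on the disc of radius $4g$ about $v$ then gives $|P'(v)|\le1/(4g)$.

Move $v$ towards the nearest other node. It reaches an endpoint of $I_j$ within distance $g$, and there $P(v)\ge3/4$. Thus $2b_j\ge1$, which proves (4.2).

*Case 2: $\rho<g/2$.* Here we move in a direction in which $E$ decreases. After a reflection, assume $c_1\le0$. The function $H=\log E$, with $H(0)=0$, is analytic on $|y|\le\rho$. For $0\le v\le\rho/2$ we have
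$$H''(v)=-\sum_{l\ne j}(v-u_l)^{-2}\le-\tfrac{16}{25}c_2 .$$
Hence
$$H'(v)\le0,\qquad H(\rho/2)\le-\tfrac12|c_1|\rho-\tfrac2{25}c_2\rho^2\le-32\Lambda.\tag{4.4}$$

For such $v$ in $I_j$, put $q_v=p_ve^{-H/K}$. On $|y|\le\rho$ each fraction on the right of (4.3) is at most $3/2$, so
$$|q_v(y)|\le e^{\Lambda/K}=:1+\epsilon,\qquad\epsilon\le2\Lambda/K .$$
Let $s(v)=q_v(v)$ and $f(v)=1+\epsilon-s(v)\ge0$, so that $f(0)=\epsilon$. The function $1+\epsilon-q_v$ has nonnegative real part on the disc of radius $\rho/2$ about $v$. Carathéodory's inequality gives $|q_v'(v)|\le4f(v)/\rho$.

The differential identity becomes
$$s'(v)=\theta q_v'(v)-(1-\theta)H'(v)s(v)/K .$$
As long as $s\ge1/2$, it follows that $f'\le2f/\rho-|H'|/(4K)$. Integration gives
$$f(v)\le3\epsilon-|H(v)|/(4K).\tag{4.5}$$
In particular $s\ge1-2\epsilon>1/2$, so (4.5) persists on all of $I_j\cap[0,\rho/2]$.

If $\rho/2$ belonged to $I_j$, then (4.4) and (4.5) would give $f(\rho/2)\le(6\Lambda-8\Lambda)/K<0$, which is impossible. So $I_j$ has an endpoint $v\in[0,\rho/2)$. At that endpoint,
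$$|P(v)|^K\,\frac{|E(x)|}{E(v)}=M\,s(v)^K\ge2^{-K}M,$$
which proves (4.2). ∎

Next we choose the intervals. Their Lagrange polynomials must stay bounded at $x$ wherever the nodes move. We arrange this by taking the intervals more sparsely as the distance below $x$ grows.

**Lemma 4.5.** *Consider distinct points $x+a_1<\dots<x+a_k$ and $x-s_1>\dots>x-s_d$, with all $a_i,s_l\in[\gamma_0,\kappa_0\gamma_0]$ and $\gamma_0>0$. Suppose that*
$$\prod_{l\ne j}\Big|1-\frac{s_j}{s_l}\Big|\prod_i\Big(1+\frac{s_j}{a_i}\Big)\ge\frac1{16}\qquad(1\le j\le d).\tag{4.6}$$
*Put $m_0=\lceil4\log_2(2\kappa_0)\rceil$. There are $N\ge(k+d)/(2m_0)-1$ disjoint intervals, each spanned by three consecutive points on one side of $x$, such that*
$$|\ell_j^u(x)|\le(2\kappa_0)^5$$
*for every $u$ and every interval $I_j$ below $x$.*

*Proof.* We describe points by their distances from $x$. Above $x$, take the $\lfloor k/3\rfloor$ successive triples. For $s\in[\gamma_0/2,\kappa_0\gamma_0]$, let
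$$m(s)=m_0+\lfloor4\log_2(2s/\gamma_0)\rfloor\in[m_0,2m_0].$$
Below $x$, take the intervals $[s_{i_c},s_{i_c+2}]$ for as long as $i_c+2\le d$, where
$$i_1=1,\qquad m_c=m(s_{i_c+2}),\qquad i_{c+1}=i_c+m_c .$$
In total there are at least $(k-2)/3+(d-2)/(2m_0)$ intervals, which gives the count.

Let $v_c$ and $v_c^+$ be the distances of the nodes below and above $x$. Fix a lower interval $j$, put $v=v_j$, and define
$$\varphi(s)=\log|1-v/s|,\qquad\psi(a)=\log(1+v/a),\qquad\Lambda=\log(2\kappa_0).$$
Both functions are at most $\Lambda$ at the distances in question. We need a lower bound for
$$S=-\log|\ell_j^u(x)|=\sum_{c\ne j}\varphi(v_c)+\sum_c\psi(v_c^+).$$

Let $J=\{i_j,i_j+1,i_j+2\}$. The sum $\sum_{l\notin J}\varphi(s_l)+\sum_i\psi(a_i)$ is concave in $v$ on interval $j$. At both endpoints it is at least $-\log16-2\Lambda$, by (4.6). Therefore
$$\sum_{l\notin J}\varphi(s_l)+\sum_i\psi(a_i)\ge-6\Lambda.\tag{4.7}$$

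Since $\psi$ is positive and decreasing, $\sum_i\psi(a_i)\le3\Lambda+3\sum_c\psi(v_c^+)$. For the lower points, introduce the disjoint sets of indices
$$G_c=(i_{c-1},i_c]\setminus J\quad(c>j),\qquad G_c=[i_c+2,i_{c+1}+2)\setminus J\quad(c<j).$$
The function $\varphi$ decreases on $(0,v)$ and increases on $(v,\infty)$, so $\varphi(s_l)\le\varphi(v_c)$ for $l\in G_c$. Each remaining index outside $J$ is $1$ or $2$, or has $\varphi(s_l)<0$. With $m_*=m(v/2)\ge4$, inequality (4.7) gives
$$-11\Lambda\le m_*S+\sum_{c\ne j}(|G_c|-m_*)\varphi(v_c).\tag{4.8}$$

Note that $\varphi\ge0$ on $(0,v/2]$ and $\varphi\le0$ on $[v/2,\infty)$. The terms of the last sum fall into five classes.

- If $c>j$, then $|G_c|\ge m_j-2\ge m_*$, and the term is nonpositive.
- If interval $c$ lies in $(0,v/2]$, then $|G_c|\le m_*$, and the term is nonpositive.
- At most one interval has $v_c<v/2<s_{i_c+2}$. Its term is at most $m_0\Lambda$.
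- If $c\le j-2$ and $v_c\ge v/2$, then $|G_c|=m_c\ge m_*$, and the term is nonpositive.
- If $c=j-1$ and $v_c\ge v/2$, then $|G_c|=m_c-2\ge m_*-2$. When $v_c\ge v/\sqrt2$ we have $m_c\ge m_*+2$. Otherwise $\varphi(v_c)>-1$. Either way the term is at most $2\le3\Lambda$.

Hence $S\ge-(14+m_0)\Lambda/m_*\ge-5\Lambda$. ∎

### 4.3 The lower bound

Fix an admissible list $\lambda$ and a point $x$ with
$$t<x\le t+\gamma/(4n).\tag{4.9}$$
Among the spectra bounded by $\max\{\lambda_1,x\}+1$, we single out two compact sets.

- $\mathcal W_-$ consists of those with at least $k+1$ entries $\ge x$ and all other entries $\le\lambda_{k+1}$. They are admissible and have the wrong numerical rank.
- $\mathcal W_+$ consists of those with fewer than $k$ entries $>x$.

**Theorem 4.1.** *Let $k\le n_1/2$. Suppose a $T$-query algorithm over $\mathbb F$ either rejects or returns a matrix $Q$ with $k$ orthonormal columns, and has these two properties.*

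*(a) Under $\mathbb P_\lambda$, with probability greater than $1/2$, it returns a $Q$ with $\sigma_k(Q^HA)^2>x$ whose principal angles with $U_k$ are less than $\pi/4$.*

*(b) Under each $\mathbb P_\mu$ with $\mu\in\mathcal W_-$, it rejects with probability at least $7/8$.*

*Then $D\le CT\log^2(2n\kappa)$.*

*Proof.* *Step 1: $T\ge\max\{1,k\}$.* Conditions (a) and (b) exclude $T=k=0$. Suppose $T<k$, and fix the seed. Let $\mathcal Y\subset\mathbb F^{n_1}$ be spanned by the answers to queries $Av$ and by the vectors submitted to $A^H$. Its dimension is at most $T$.

Conditionally on the answers, the law of $A$ is invariant under left multiplication by unitary matrices that fix $\mathcal Y$ pointwise. This follows by induction on the queries, since $Av$ is equivariant and $A^Hv$ is unchanged by matrices that fix $v$.

As $T<\min\{k,n_1-k\}$, the space $\mathcal Y^\perp$ contains unit vectors $u\in{\rm Ran}(U_k)$ and $u'\perp{\rm Ran}(U_k)$. Replace $A$ by $OA$, with $O$ Haar unitary on $\mathcal Y^\perp$ and the identity on $\mathcal Y$. This changes neither the output nor the law of the input. The angle condition now requires $\|Q^HOu\|>\|Q^HOu'\|$. Since $Ou$ and $Ou'$ are exchangeable, this has probability at most $1/2$, contrary to (a).

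*Step 2: the points.* If $d\ge1$, choose $d$ distinct values $y_1,\dots,y_d$ among $\lambda_{k+1},\dots,\lambda_n$ that maximize
$$\prod_{i<j}|y_i-y_j|\prod_jw(y_j).$$
There are at least $d$ distinct values, by Definition 2.3. The Lagrange polynomials of the chosen values satisfy $w(\lambda_l)|\ell_j(\lambda_l)|\le w(y_j)$ for $l>k$. They have degree $d-1$, so the minimality of $d$ gives
$$w(y_j)/|\ell_j(t)|>1/8 .$$

The left side is the product in (4.6), with distances measured from $t$. Measuring from $x$ instead decreases it by a factor of at most $(1+1/(4n))^n<2$. Hence (4.6) holds strictly for the points $\lambda_1,\dots,\lambda_k,y_1,\dots,y_d$. Their distances from $x$ differ by a factor less than $\kappa_0=2\kappa$.

Both strict inequalities survive small perturbations. So we can choose lists $\lambda^\epsilon\to\lambda$ with distinct leading $k$ entries, and the other entries unchanged, to which Lemma 4.5 applies.

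Let $K=\lceil C_0\log(2n\kappa_0)\rceil$. We will derive a contradiction from
$$D>8m_0KT,\tag{4.10}$$
which proves the theorem. Under (4.10), the number of intervals satisfies $n\ge N>2KT$.

*Step 3: a linear relation between spectra.* Fix $\epsilon$ and $\Phi\in\mathcal S_{2T}$. In the list $\lambda^\epsilon$, let the middle entry of each triple vary over its interval. Lemma 4.3 supplies a family $p_u$ as in Lemma 4.4, with $\theta=1-\beta/2$.

At an endpoint, the moving entry coincides with a fixed entry. So $p_u(u_j)$ is a value of $\Phi$ on $\mathcal W_-$ if $I_j$ lies below $x$, and on $\mathcal W_+$ if it lies above $x$. We may take $C_0$ so large that $(N(2\kappa_0)^5)^{1/K}\le3/2$. Lemmas 4.4 and 4.5 then give
$$|\Phi(\lambda^\epsilon)|\le3\max_{\mathcal W_-}|\Phi|+C_\epsilon\max_{\mathcal W_+}|\Phi|,$$
where $C_\epsilon<\infty$ does not depend on $\Phi$. An empty maximum is read as zero.

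By the Hahn–Banach and Riesz theorems, there are finite signed measures $\mathfrak n_\pm^\epsilon$ on $\mathcal W_\pm$, with total variation $\|\mathfrak n_-^\epsilon\|\le3$, such that
$$\Phi(\lambda^\epsilon)=\int\Phi\,d\mathfrak n_-^\epsilon+\int\Phi\,d\mathfrak n_+^\epsilon\qquad(\Phi\in\mathcal S_{2T}).$$

Let $\chi$ be continuous, with values in $[0,1]$, and zero on $[0,x]$. Define the payoff $\Pi$ to be $0$ on rejection and $\chi(\sigma_k(Q^HA)^2)$ otherwise. When $k=0$, the latter is read as $1$. By (a), we can fix $\chi$ so that $\mathbb E_\lambda\Pi>1/2$.

The payoff can be computed with $T+k\le2T$ queries, and it vanishes on matrices with spectrum in $\mathcal W_+$. Lemmas 4.1 and 4.2 imply
$$\mathbb E_{\lambda^\epsilon}\Pi=\int\mathbb E_\mu\Pi\,d\mathfrak n_-^\epsilon(\mu).\tag{4.11}$$
This identity holds for every $T$-query algorithm with outputs of the stated form.

*Step 4: removing the perturbation.* Along a subsequence, the positive and negative parts of $\mathfrak n_-^\epsilon$ converge weakly. Let $\mathfrak n$ be the difference of the limits, so that $\|\mathfrak n\|\le3$. The two induced measures on matrices also converge weakly, and $\mathbb P_{\lambda^\epsilon}\to\mathbb P_\lambda$. Let $\mathfrak m$ be the sum of these three limits.

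The algorithm may be discontinuous, so we approximate it. Fix the seed and $\zeta>0$. By Lusin's theorem, there are compact sets $\mathcal K_0,\dots,\mathcal K_T$ of answer sequences with two properties. The decision made after $i$ answers is continuous on $\mathcal K_i$. For all $A$ outside a set of $\mathfrak m$-measure at most $\zeta$, the first $i$ answers lie in $\mathcal K_i$ for every $i$.

Modify the algorithm so that it bases each decision on a nearest point of $\mathcal K_i$, chosen measurably. Suppose $A$ is not exceptional and $A'\to A$. By induction, the modified queries, answers and output on $A'$ converge to the original ones on $A$. Thus the modified payoff is continuous at $A$ and equals the original payoff there.

Apply (4.11) to the modified algorithm and let $\epsilon\to0$. The limiting identity holds for the original algorithm with an error $O(\zeta)$. Letting $\zeta\to0$ and averaging over the seed, we obtain from (b)
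$$\tfrac12<\mathbb E_\lambda\Pi=\int\mathbb E_\mu\Pi\,d\mathfrak n(\mu)\le\tfrac38 ,$$
a contradiction. ∎

**Theorem 4.2.** *Let $\mathcal A$ be an admissible real tensor with $\nu\le n_1/2$. Let ${\rm OPT}_\delta(\mathcal A)$ be the infimum of the cost at $\mathcal A$ over all $\delta$-reliable algorithms. Then*
$$\frac{D(\mathcal A)}{C\log^2(2n\kappa)}\ \le\ {\rm OPT}_\delta(\mathcal A)\ \le\ C\,D(\mathcal A)\log^2\frac{n_1n_3\kappa}{\delta}.$$
*In particular, Algorithm 3.1 is within a factor $C\log^4(n_1n_3\kappa/\delta)$ of optimal at all these tensors simultaneously.*

*Proof.* The upper bound is Theorem 3.1. For the lower bound, take a reliable algorithm of cost $c$ at $\mathcal A$, and a slice attaining $D(\mathcal A)$. Fix all slices other than this one and its conjugate. Each tensor query can then be answered by one matrix query, over $\mathbb R$ for a self-conjugate slice and over $\mathbb C$ otherwise.

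Put $T=\lfloor4c\rfloor$. Reject unless the algorithm stops within $T$ queries and returns $k$ orthonormal columns for this slice. By Markov's inequality, under $\mathbb P_\lambda$ a revealing basis is returned with probability at least $5/8$.

A revealing basis has $\sigma_k(Q^HA)^2>t$ strictly. With Lemma 2.1, this gives condition (a) of Theorem 4.1 for all $x$ close enough to $t$. Reliability gives (b). ∎

**Remark 4.1.** The lower bound holds for the average over Haar singular vectors, and so does not rely on exceptional inputs. It also shows that real and complex slices with the same singular values have the same complexity, up to logarithmic factors.

## 5 Applications

### 5.1 Tensor singular value thresholding

Let $\mathbb S_\tau$ be the t-SVT operator, which replaces each Fourier-domain singular value $\sigma$ by $\max\{\sigma-\tau,0\}$. Put $g=\min\{1,\min_\sigma|\sigma/\tau-1|\}$.

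**Corollary 5.1.** *Let $\mathcal A$ be as in Theorem 4.2, and let $0<\varepsilon\le\tau g^2/(100n)$. Consider algorithms that compute $\mathbb S_\tau$ to spectral error $\varepsilon$ on each admissible tensor, with probability at least $1-\delta$. Their optimal cost at $\mathcal A$ obeys the bounds of Theorem 4.2, with $\kappa$ replaced by $\kappa(\|\mathcal A\|+\tau)/\varepsilon$ in the upper bound.*

*Proof.* For the upper bound, run Algorithm 3.1 with $\Delta$ increased, if necessary, to $(\hat\Gamma+t)^{1/2}/\varepsilon$. Return $Q\,\mathbb S_\tau(Q^HA)$ in each slice. We have $\mathbb S_\tau(A)=\mathbb S_\tau(U_kU_k^HA)$, and $\mathbb S_\tau$ is nonexpansive in the Frobenius norm. By (3.4), the error is at most $\sqrt{2k}\,\Delta^{-2}\|A\|\le\varepsilon$.

For the lower bound, take $x=(\tau+3\varepsilon)^2$, which satisfies (4.9). Truncate the algorithm as before. Reject unless the computed slice has exactly $k$ singular values above $\varepsilon$, and otherwise return their left singular vectors as $Q$.

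On $\mathcal W_-$, the exact result has at least $k+1$ singular values $\ge3\varepsilon$, so (b) holds. Under $\mathbb P_\lambda$, an accurate result is not rejected and satisfies
$$\|(I-QQ^H)U_k\|\le2\varepsilon/(\tau g)\le g/50 .$$
Hence $\sigma_k(Q^HA)\ge\tau(1+g)(1-g^2/2500)>\sqrt x$, and (a) holds. ∎

### 5.2 Two singular value profiles

**Example 5.1 (slow decay).** Suppose $\lambda_{k+1},\dots,\lambda_n$ are the $m$ Chebyshev nodes of $[0,1]$, and $t>1$. Then
$$D\ge\min\Big\{\frac m2,\ \frac1{2\sqrt{t-1}}+\sum_{i\le k}\frac1{\sqrt{\lambda_i-1}}\Big\}.$$

To see this, assume $D\le m/2$. The norm on $[0,1]$ of a polynomial of this degree is at most $\sqrt2$ times its maximum modulus on the nodes [13]. So $|wr|<1/e$ on $[0,1]$. Put $\psi_0={\rm arccosh}(2t-1)$ and $\psi_i={\rm arccosh}(2\lambda_i-1)$. The maximum principle outside $[0,1]$, with Blaschke factors for the zeros $\lambda_i$, gives
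$$1\le e^{D\psi_0-1}\prod_i\frac{\sinh((\psi_i-\psi_0)/2)}{\sinh((\psi_i+\psi_0)/2)}\le\exp\Big(D\psi_0-1-\sum_i\frac{2\psi_0}{\psi_i}\Big).$$
The claim follows from ${\rm arccosh}(2\lambda-1)\le2\sqrt{\lambda-1}$.

When $\lambda_i\le1+\varepsilon$ for all $i\le k\le n/2$, the familiar worst-case order $\min\{n,k/\sqrt\varepsilon\}$ is therefore necessary, up to logarithms, on this one explicit spectrum.

**Example 5.2 (few distinct values).** If only $m$ distinct singular values lie below $\tau$, then $D\le k+m$. Algorithm 3.1 uses $\tilde O(k+m)$ queries whatever the multiplicities. The gap at the threshold enters only through a logarithm.

## 6 Conclusion

For every prescribed set of Fourier-domain singular values with $\nu\le n_1/2$, the revealing degree gives the query cost of a rank-revealing basis and of an accurate t-SVT, up to logarithmic factors. One adaptive algorithm attains this cost. Prior estimates of the rank or of the singular values can therefore save a reliable algorithm only logarithmic factors. It remains open whether $\kappa$ can be removed from these factors, and what replaces the revealing degree when the products are subject to rounding errors.
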